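\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bG}{\mathbb G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{\bf The minimax cost of nested Monte Carlo over large decision classes: MLMC and MCMC meet online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of acting on partial information is a nested expectation with an optimization inside. Multilevel Monte Carlo (MLMC) estimates it at the canonical rate under smoothness or margin conditions. We determine its worst-case simulation cost without such conditions, when the decision class is large or infinite and the inner distribution is accessible only by Markov chain Monte Carlo (MCMC). Suppose the utilities are bounded and have uniform entropy at most $Vr^{-p}$ with $p<2$. Suppose also that the inner chains have a lag-$t$ coupling whose meeting time has $L^8$ norm at most $t$. We construct an estimator with root mean square error $\eps$ that uses $O(tV\eps^{-2}\log(1/\eps))$ transitions in expectation. We prove that every black-box algorithm needs this many in the worst case over such problems, simultaneously in $t$, $V$ and $\eps$. For $D$ decisions, $V$ is of order $\log D$. For binary policies on a countable set, it is of the order of the VC dimension. The decision problem need not be convex, smooth, or uniquely solvable. The estimator applies MLMC along the path of an online learner whose normalized errors are square summable over all levels.
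\end{abstract}

\section{Introduction}

Many quantities computed by simulation are values of decisions. Given a distribution $\pi$ and a class $\cF$ of utility functions, one for each decision, the value is $\cT(\pi)=\max_{f\in\cF}\E_\pi[f]$. If a variable $X$ is observed before deciding, then $\pi$ becomes a conditional distribution $\pi_X$, and the target is
\begin{equation}\label{eq:U}
U=\E[\cT(\pi_X)].
\end{equation}
The following examples show how large $\cF$ can be.

\begin{example}[Value of information]
A decision maker chooses among $D$ strategies after observing $X$. Then $U$ is the main term in the expected value of partial information \cite{GG}. If a strategy is a portfolio or a schedule, $D$ can be exponentially large.
\end{example}

\begin{example}[Choosing a treatment rule]\label{ex:policy}
A policy $\alpha$ assigns a treatment $\alpha(z)\in\{\pm1\}$ to a patient with covariate $z$. It earns $\alpha(z)b$, where $b\in\{\pm1\}$ is the better treatment for that patient. The value of running a study and then selecting a policy has the form \eqref{eq:U}. Natural policy classes are infinite and nonconvex.
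\end{example}

\begin{example}[Nonconvex recourse]
In a two-stage stochastic program, the later decision may be a vector $\alpha\in\bR^d$ whose utility $f_\alpha(y)$ is Lipschitz but not concave in $\alpha$.
\end{example}

\begin{example}[Convex functions of many expectations]
A convex function $g(\E_\pi[f_1],\dots,\E_\pi[f_d])$ is the value of a decision problem, since $g$ is the maximum of its tangent planes.
\end{example}

In Bayesian applications, $\pi_X$ is usually available only through MCMC. Wang and Wang \cite{WW} handle this difficulty by feeding the unbiased MCMC estimator of Jacob, O'Leary and Atchad\'e (JOA) \cite{JOA,GR} into randomized MLMC \cite{Giles,RG,BG}. Their theory covers functions of a finite-dimensional expectation that have a locally H\"older gradient. They ask how to treat functionals of the whole distribution, and how efficient such estimators can be when the dimension is high or the chain mixes slowly. We answer the efficiency question for \eqref{eq:U} in the minimax sense. Earlier results fall into two cases.
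\begin{itemize}
\item (Case 1: a regular optimum.) The cost $O(\eps^{-2})$ is attainable for finitely many decisions when near-ties are suitably rare \cite{BHR,GG}. Unbiased estimators with finite variance and cost are also known for smooth stochastic convex programs \cite{BGP}. For particular families of scalar penalties, the recent preprint \cite{Curv} characterizes when the canonical cost is attainable, with and without adaptive sample sizes.
\item (Case 2: no regularity.) For Lipschitz outer functions, the bounds are $O(\eps^{-2-\delta})$ for an $L^q$ error with $q<2$ \cite{SW,SWB}, and $O(\eps^{-2}\log^2(1/\eps))$ for the root mean square error \cite{SHK}. For a class of complexity $V$ and a chain with coupling time $t$, the latter argument gives $O(tV\eps^{-2}\log^2(1/\eps))$.
\end{itemize}

We show that the worst-case number of transitions needed in Case 2 is
\[
\Theta\big(t\,V\,\eps^{-2}\log(1/\eps)\big).
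\]
The upper bound holds for every bounded, compactly parametrized class with uniform entropy at most $Vr^{-p}$, $p<2$, under an eighth-moment condition on the meeting time. It also holds with $V=\log(3d)$ for convex functions of $d$ expectations of bounded functions, if they are Lipschitz in the maximum norm. The lower bound holds for all adaptive algorithms that use the Markov kernel as a black box. It is a worst case over classes of complexity $V$. For each individual class in Example \ref{ex:policy} with at least two policies and countably many covariate values, we obtain a dichotomy. The cost has order $\eps^{-2}\log(1/\eps)$ if the VC dimension is finite, and it is unbounded otherwise. Throughout, cost means simulation cost, and arithmetic is not counted.

The main new tool is an online learner that pays for the complexity $V$ once over all the MLMC levels, rather than once per level. Several of its ingredients are known. Multilevel sums over improving decisions appear in \cite{DS,Asi}. Our update is dual averaging \cite{Nes}, and our regularizer combines relative entropy with chaining, as in \cite{CBL,AB}. Tests for changing the step size of a stochastic gradient method are studied in \cite{PDF}. Lee and Valiant \cite{LV} use random-walk stopping rules for populations of coins, and reduce lower bounds to a single coin. We use both ideas.

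Section \ref{sec:idea} explains the idea. Section \ref{sec:main} constructs the estimator and states the results. Section \ref{sec:examples} returns to the examples, and Section \ref{sec:future} lists open problems. The technical proofs are in the Appendix.

\subsection{Notations}
We write $\pi(f)=\E_\pi[f]$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a probability measure $Q$, $\|f\|_Q$ is the $L^2(Q)$ norm. For a function $z$, $\osc z=\sup z-\inf z$. Relative entropy is $\KL(\cdot\|\cdot)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the exponent $p$ in Assumption \ref{ass:dec} and may change from line to line. Maximizers and nets are selected measurably, and all objects in a nested problem depend measurably on $x$.

\section{A Telescoping Identity: MLMC meets Online Learning}\label{sec:idea}

If $v_0,v_1,\dots$ are random mixtures of utilities whose values converge in mean to the optimum, then
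\begin{equation}\label{eq:tel}
\cT(\pi)=\E[\pi(v_0)]+\sum_{j\ge1}\E[\pi(v_j)-\pi(v_{j-1})].
\end{equation}
Once the decisions are fixed, each term is linear in $\pi$, so unbiased MCMC can estimate it. Let $\Delta_j$ be such an estimate from $m_j\approx V4^j$ fresh samples, and put $y_j=m_j\E[\Delta_j^2]$. With $J\approx\log(1/\eps)$ levels drawn with probabilities proportional to $4^{-j}$, the product of variance and cost is about $J\sum_jy_j$.

If $v_j$ is the empirically best decision, then $y_j\le CV$, and the product is $O(VJ^2)$. We will construct decisions with
\[
\sum_j y_j\le CV .
\]
This requires decisions that react quickly to a real difference in value but do not chase noise at a tie. Our learner takes steps of the small fixed size $\eta=\sqrt{V/J}$. An unnecessary step then uses only about $\eta^2$ of a total budget $V$, so $O(J)$ such steps are affordable. At each level, the learner keeps stepping as long as a test indicates that a nearby decision is better. When no nearby decision is much better, any later gain is bounded by the distance travelled. The squared distances are paid from the same budget $V$.

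\section{Estimators for optimal values}\label{sec:main}

The construction uses two assumptions.

\begin{assumption}[Coupling]\label{ass:cpl}
For a known integer $t\ge1$, we can simulate coupled chains $(Y_n)$ and $(Y_n')$ with the same initial law and the same kernel. The law of $Y_n$ converges to $\pi$ in total variation. The meeting time $\tau=\min\{n\ge0:Y_{n+t}=Y'_n\}$ satisfies $\|\tau\|_8\le t$, and $Y_{n+t}=Y'_n$ for all $n\ge\tau$. Each draw from the initial law, the kernel, or the coupled kernel costs one unit.
\end{assumption}

\begin{assumption}[Decisions]\label{ass:dec}
One of the following holds.
\begin{enumerate}
\item[(a)] $\cT(\pi)=\max_{f\in\cF}\pi(f)$. The class $\cF=\{f_\alpha\}$ is indexed by a compact metric space, $f_\alpha(y)$ is continuous in $\alpha$ and measurable in $y$, and $|f_\alpha|\le1$. There are known $V\ge1$ and $p\in[0,2)$ such that, for every finitely supported probability $Q$ and every $r\in(0,1]$, the class $\cF$ contains an $r$-net for $\|\cdot\|_Q$ of size at most $\exp(Vr^{-p})$.
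\item[(b)] $\cT(\pi)=g(\pi(f_1),\dots,\pi(f_d))$, where $|f_i|\le1$, $g(0)=0$, and $g:\bR^d\to\bR$ is convex and $1$-Lipschitz in the maximum norm. In this case we put $V=\log(3d)$ and $p=0$.
\end{enumerate}
\end{assumption}

Part (a) is the usual uniform entropy condition of empirical process theory. It does not restrict the number of optimal decisions, their separation from the others, or the shape of $\alpha\mapsto\pi(f_\alpha)$.

\subsection{Constructing the estimator}

\subsubsection{Weighted samples from coupled chains}
We use the lagged JOA estimator \cite{JOA,BJV} and subsample one atom, as described in \cite{AJ}. List $Y_0$ with sign $+$. For each integer $0\le i<\tau/t$, list $Y_{(i+1)t}$ with sign $+$ and $Y'_{it}$ with sign $-$. Let $Y$ be a uniformly chosen entry, and let $\omega$ be its sign times the length of the list. We call $(\omega,Y)$ a \emph{weighted sample}.

\begin{prop}\label{prop:ws}
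Under Assumption \ref{ass:cpl}, $\E[\omega f(Y)]=\pi(f)$ for every bounded measurable $f$. Moreover $|\omega|\ge1$, $\|\omega\|_8\le5$, and the expected cost is at most $4t$.
\end{prop}
\begin{proof}
We have $|\omega|=1+2\lceil\tau/t\rceil\le3+2\tau/t$, and the cost is at most $2+t+\tau$. Given the chains, $\omega f(Y)$ has mean $f(Y_0)+\sum_{i\ge0}\{f(Y_{(i+1)t})-f(Y'_{it})\}$. By dominated convergence its expectation is $\lim_i\E f(Y_{it})=\pi(f)$.
\end{proof}

Only these properties are used below, so perfect sampling is covered by $\omega=1$ and $t=1$.

A weighted sample gives an unbiased estimate $H(u)$ of the value $\theta(u)=\E[H(u)]$ of every decision $u$ at once. In case (a), a decision is a finite mixture $u$ of members of $\cF$, and $H(u)=\omega u(Y)$. In case (b), put $\cF=\{\pm f_1,\dots,\pm f_d\}$. A decision is then a probability vector $\nu$ on these $2d$ labels. With $w_i=\nu(+f_i)-\nu(-f_i)$, define
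\[
H(\nu)=\omega\sum_{i=1}^dw_if_i(Y)+\min_{z\in[-1,1]^d}\{g(z)-\langle w,z\rangle\}.
\]
This function is continuous and concave in $\nu$. We have $\theta(\nu)\le\cT(\pi)$, with equality when $w$ is a subgradient of $g$ at $(\pi(f_i))_i$. Such a $w$ lies in the $\ell^1$ unit ball and so comes from some $\nu$. In both cases, therefore, $\max_u\theta(u)=\cT(\pi)$. We write
\[
\gamma(u)=\cT(\pi)-\theta(u)\ge0 .
\]
A \emph{batch} of size $n$ is $M=n^{-1/2}(H_1+\dots+H_n)=\sqrt n\,\theta+Z_n$, where the $H_i$ are independent copies of $H$. We call $Z_n$ its noise.

\subsubsection{The learner}\label{sec:learner}
Fix an integer $J\ge2$ and put $\eta=\sqrt{V/J}$. Let $\cU$ be a compact metric space of decisions on which $H$ is continuous and which contains an optimal decision $u^*$. Let $R:\cU\to[0,V]$ be continuous. A \emph{state} $\xi$ is a nonnegative linear combination of possible values of $H$. Let $u_\xi$ maximize $\xi-R$ over $\cU$, and define
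\[
B_\xi(v)=(\xi-R)(u_\xi)-(\xi-R)(v),\qquad
S_\xi(z)=\sup_{v\in\cU}\frac{z(v)-z(u_\xi)}{\sqrt{B_\xi(v)}+\eta}.
\]
Here $B_\xi(v)\ge0$ plays the role of a squared distance from $u_\xi$, and $S_\xi(z)$ is the steepest upward slope of $z$ at $u_\xi$. The map $S_\xi$ is sublinear, so $N_\xi(z)=\max\{S_\xi(z),S_\xi(-z)\}$ is a seminorm.

\begin{algo}[Learner]\label{alg:learn}
\emph{Input:} $\cU$, $R$, $V$, $J$, a batch size $n_0$, and a threshold $A$.
\begin{enumerate}
\item Draw a batch $M$ of size $n_0$. Set $\xi=\sqrt V M$ and $u_0=u_\xi$.
\item For each stage $l=1,\dots,J$, repeat the following step.
\begin{itemize}
\item Draw a new batch $M$ of size $n_l=4^ln_0$.
\item Record an \emph{alarm} if $S_\xi(M)>2A$.
\item Replace $\xi$ by $\xi+\eta M$.
\end{itemize}
End the stage as soon as its steps without an alarm outnumber its steps with an alarm, or after $J^3$ steps. Then set $u_l=u_\xi$, and let $k_l$ be the number of steps in the stage.
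\end{enumerate}
\end{algo}

For example, let $\cU$ be the simplex over $D$ utilities and let $R$ be relative entropy with respect to the uniform law. Then $u_\xi$ is the exponential weights rule and $B_\xi(v)=\KL(v\|u_\xi)$. An alarm occurs exactly when, for some $s>0$,
\[
\log\sum_{f}u_\xi(f)\,e^{s(M(f)-M(u_\xi))}>A^2s^2+2A\eta s .
\]

\subsubsection{The regularizer}\label{sec:reg}
Let $I$ be the least integer for which $\delta=2^{-I}$ satisfies $\delta^{1-p/2}\le J^{-3}$. Let $j_0$ be the least integer with $4^{j_0}\ge J^{16}\delta^{-4}$. Then $j_0\le C\log J$. Put $m_j=\lceil V\rceil4^j$ and $n_0=m_{j_0}$.

In case (a), draw a pilot of $n_0$ weighted samples. Let $Q$ be their empirical distribution with weights proportional to $\omega^2$. For $0\le i\le I$, choose a $2^{-i}$-net $\cN_i\subset\cF$ for $\|\cdot\|_Q$ with $\log|\cN_i|\le V2^{ip}$. For $i\ge1$, give each node of $\cN_i$ a parent in $\cN_{i-1}$ within distance $2^{-i+1}$.

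A point of $\cU$ consists of a probability vector $\nu$ on $\cN_I$ and, for each $a\in\cN_I$, a function $f^a\in\cF$ with $\|f^a-a\|_Q\le\delta$. It represents the mixture $\sum_a\nu(a)f^a$. Every member of $\cF$ is represented. Let $\nu^i$ be the law of the ancestor in $\cN_i$ of a node drawn from $\nu$, and put
\[
R=\sum_{i=0}^Ic_i\,\KL(\nu^i\|\mathrm{uniform}),\qquad c_i=(1-2^{p/2-1})\,2^{-i(1+p/2)} .
\]
Then $0\le R\le\sum_ic_iV2^{ip}\le V$.

In case (b) there is no pilot. We let $\cU$ be the simplex and take $R(\nu)=\KL(\nu\|\mathrm{uniform})$.

In both cases we set $A=12\kappa^2$, where $\kappa$ is the constant in Proposition \ref{prop:noise} below.

\subsubsection{The multilevel estimator}
Let $L=j_0+J$. For $j<j_0$, let $v_j$ maximize a batch of size $m_j$. For $0\le l\le J$, let $v_{j_0+l}=u_l$. Let $\bar H$ be the average of $m_j$ further independent copies of $H$, and define
\[
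\Delta_0=\bar H(v_0),\qquad \Delta_j=\bar H(v_j)-\bar H(v_{j-1})\quad(1\le j\le L).
\]
To simulate $\Delta_{j_0+l}$, the learner is run only up to stage $l$. Put $q_j=j_0+1$ for $j\le j_0$ and $q_j=1$ for $j>j_0$. Set $\Gamma=\sum_{j=0}^Lq_j4^{-j}$ and $p_j=q_j4^{-j}/\Gamma$.

\begin{algo}[Estimator of $\cT(\pi)$]\label{alg:est}
Draw a level $j$ with probability $p_j$ and compute $\Delta_j/p_j$. Return the average $W$ of $\lceil\Gamma\rceil$ independent repetitions.
\end{algo}

\subsection{Nested expectations}
To estimate \eqref{eq:U}, draw $X$, apply Algorithm \ref{alg:est} to $\pi_X$, and average over independent repetitions. The utilities may depend on $X$. If the law of $X$ is also intractable but satisfies Assumption \ref{ass:cpl}, draw a weighted sample $(\omega,X)$ and return $\omega W$. By Proposition \ref{prop:ws}, this leaves the mean unchanged and multiplies the bound on the second moment by at most $25$.

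\subsection{Theoretical results}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:cpl} and \ref{ass:dec}, for every integer $J\ge2$, the output of Algorithm \ref{alg:est} satisfies:
\begin{enumerate}
\item $0\le\cT(\pi)-\E[W]\le C2^{-J}$;
\item $\E[W^2]\le C$;
\item its expected cost is at most $CtVJ$.
\end{enumerate}
\end{theorem}

The proof rests on two propositions. The first is the key property of the learner. It applies to any $(\cU,R)$ as in Section \ref{sec:learner}, under the following conditions with a constant $\kappa\ge1$:
\begin{align}
\|\osc Z_n\|_2&\le\kappa\sqrt V &&\text{for all }n\ge1,\tag{N1}\\
\|N_\xi(Z_n)\|_6&\le\kappa &&\text{for every fixed state $\xi$ and all }n\ge n_0.\tag{N2}
\end{align}
Write $x_l=\sqrt{n_l}\,\gamma(u_l)$ for the normalized error after stage $l$.

\begin{prop}[Square summability]\label{prop:learn}
Let $A=12\kappa^2$. The following hold with $C$ depending only on $\kappa$.
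\begin{enumerate}
\item Under (N1), $\|x_l\|_2\le CJ^{5/2}\sqrt V$ for $0\le l\le J$.
\item Under (N1) and (N2),
\[
\sum_{l=1}^J\E[k_l]\le CJ,\qquad \sum_{l=0}^J\E[x_l^2]\le CV,\qquad \sum_{l=1}^Jn_l\E[\Delta_{j_0+l}^2]\le CV .
\]
\end{enumerate}
\end{prop}

\begin{prop}[Verifying the noise conditions]\label{prop:noise}
Under Assumptions \ref{ass:cpl} and \ref{ass:dec}, there is $\kappa\ge1$ depending only on $p$ with the following properties. Condition (N1) holds with the oscillation taken over all decisions. Outside a set of pilots of probability at most $CJ^{-16}$, the pair $(\cU,R)$ of Section \ref{sec:reg} satisfies (N2) conditionally on the pilot.
\end{prop}

These are proved in Appendices \ref{app:learn} and \ref{app:noise}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $y_j=m_j\E[\Delta_j^2]$. For $j\ge1$, with $Z$ the noise of the evaluation batch,
\begin{equation}\label{eq:crudeDelta}
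\sqrt{m_j}\,|\Delta_j|\le\sqrt{m_j}\,\{\gamma(v_j)+\gamma(v_{j-1})\}+\osc Z .
\end{equation}
On good pilots, apply part 2 of Proposition \ref{prop:learn}. On bad pilots, use part 1, inequality \eqref{eq:crudeDelta}, and $k_l\le J^3$. These lose at most a factor $CJ^6$, on an event of probability at most $CJ^{-16}$. Hence, unconditionally,
\begin{equation}\label{eq:sums}
\sum_l\E[k_l]\le CJ,\qquad\sum_l\E[x_l^2]\le CV,\qquad\sum_{j>j_0}y_j\le CV .
\end{equation}
A maximizer of a batch of size $m_j$ has $\gamma\le\osc(Z_{m_j})/\sqrt{m_j}$. Together with \eqref{eq:sums}, this gives $\|\gamma(v_j)\|_2\le C2^{-j}$ for every $j$. By \eqref{eq:crudeDelta}, $y_j\le CV$ for $j\ge1$. Also $y_0\le Cm_0\le CV$.

\emph{Statement 1.} The means telescope, so $\cT(\pi)-\E[W]=\E[\gamma(v_L)]\in[0,C2^{-J}]$.

\emph{Statement 2.} One repetition has second moment
\[
\sum_j\frac{\E[\Delta_j^2]}{p_j}=\frac{\Gamma}{\lceil V\rceil}\sum_j\frac{y_j}{q_j}\le C\Gamma .
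\]
Thus $W$ has variance at most $C$, and its mean is bounded.

\emph{Statement 3.} Simulating $\Delta_j$ takes at most $Cm_j+\sum_{1\le l\le j-j_0}k_lm_{j_0+l}$ weighted samples. Since $\lceil\Gamma\rceil\le2\Gamma$, the expected number used by $W$ is at most
\[
CV\Big(\sum_jq_j+\sum_l\E[k_l]\sum_{i\ge0}4^{-i}\Big)\le CV\big((j_0+1)^2+J\big)\le CVJ .
\]
Whether a weighted sample is requested is decided before it is drawn. Wald's identity and Proposition \ref{prop:ws} finish the proof.
\end{proof}

Take $J=\lceil2\log_2(1/\eps)\rceil+C_0$ for a large constant $C_0$, and average $\lceil C\eps^{-2}\rceil$ repetitions. This gives the following result.

\begin{corollary}\label{cor:nested}
Suppose that $X$ can be sampled at unit cost, and that Assumptions \ref{ass:cpl} and \ref{ass:dec} hold for every $\pi_x$ with the same $t,V,p$. For each $\eps\in(0,1/2]$ there is an estimator $\widehat U$ with $\E[(\widehat U-U)^2]\le\eps^2$ and expected cost at most $CtV\eps^{-2}\log(1/\eps)$.
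\end{corollary}

None of the factors in this bound can be improved. A \emph{black-box algorithm} knows the utilities and the law of $X$. It learns about $\pi_x$ only by drawing from the initial law, the kernel, or the coupled kernel. It may choose the values of $x$ and the current states freely and adaptively, and it may be biased.

\begin{theorem}\label{thm:lower}
Let $d,t\ge1$ be integers and let $0<\eps\le2^{-7}$. Consider the $2d$ utilities $y\mapsto\pm y_i$ on $\{\pm1\}^d$. Suppose a black-box algorithm has mean square error at most $\eps^2$ for every problem \eqref{eq:U} with these utilities in which $X$ is uniform on a finite set and each $\pi_x$ satisfies Assumption \ref{ass:cpl}. Then on some such problem its expected cost is at least
\[
c\,t\,\log(2d)\,\eps^{-2}\log(1/\eps),
\]
where $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{app:lower}. This example satisfies part (b) of Assumption \ref{ass:dec}, with $g$ the maximum norm. It also satisfies part (a), for any $p$, whenever $\log(2d)\le V$. Choosing $d=\lfloor e^V/2\rfloor$ shows that Corollary \ref{cor:nested} is sharp for every $V\ge1$.

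Theorem \ref{thm:lower} rules out an unbiased estimator whose variance and expected cost are both bounded over these problems, because averaging it would cost $O(\eps^{-2})$. Exact unbiasedness is still possible if we allow a rare long run.

\begin{corollary}\label{cor:unb}
In Corollary \ref{cor:nested}, $\widehat U$ can be chosen together with an exactly unbiased estimator of $U$ whose variance is at most $\eps^2$. The latter terminates almost surely. With probability at least $1-\eps$, it equals $\widehat U$ and needs no further simulation.
\end{corollary}

The proof is in Appendix \ref{app:other}. The expected cost of the rare correction is infinite.

\section{Examples}\label{sec:examples}

\subsection{Finitely many decisions and nonconvex recourse}
A class of $D\ge2$ bounded utilities satisfies Assumption \ref{ass:dec}(a) with $p=0$ and $V=\max\{1,\log D\}$. The minimax cost is therefore
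\[
\Theta\big(t\,\eps^{-2}\log(1/\eps)\log D\big),
\]
with absolute constants, for all $D\ge2$, $t\ge1$ and $\eps\le2^{-7}$.

If $f_\alpha(y)\in[-1,1]$ is $1$-Lipschitz in $\alpha$ on the unit ball of $\bR^d$, then there are $r$-nets of size at most $(3/r)^d\le e^{2d/r}$. The cost is $O(td\eps^{-2}\log(1/\eps))$, however many local or global optima there are.

\subsection{Treatment rules}
\begin{corollary}\label{cor:vc}
In Example \ref{ex:policy}, fix $t$ and a class of at least two policies on a countable covariate set. Consider all nested problems with these utilities that satisfy Assumption \ref{ass:cpl}, and let $\eps\le2^{-7}$. If the class has VC dimension $v<\infty$, the minimax black-box cost lies between
\[
c\,t\,\eps^{-2}\log(1/\eps)\qquad\text{and}\qquad C\,t\,v\,\eps^{-2}\log(1/\eps),
\]
with absolute constants. If the VC dimension is infinite, the minimax cost is infinite.
\end{corollary}

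Here the value is a supremum if no best policy exists. The proof is in Appendix \ref{app:other}.

\section{Future works}\label{sec:future}

Three questions remain. First, our lower bound in $V$ is a worst case over classes. It would be useful to identify the coefficient of $\eps^{-2}\log(1/\eps)$ for each individual class. Second, we have not optimized the constants or tested the estimator numerically. For infinite classes the learner needs nets and optimization over their cells, which can be expensive. A version that calls only an optimization routine for $\cF$ would be more practical. Third, we assume a common bound $t$ on the inner meeting times. When mixing varies with $x$, the optimal division of effort among the conditional distributions is open.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

The first lemma uses the good-$\lambda$ method \cite{Bur}.

\begin{lemma}[Stopped sums]\label{lem:stop}
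Let $W_j=X_1+\dots+X_j$, where the $X_i$ are i.i.d.\ centered elements of a separable Banach space. Assume they are adapted to a filtration and that each is independent of the preceding $\sigma$-field. Let $N$ be a continuous seminorm and $k$ a stopping time. The following hold with an absolute constant $C$.
\begin{enumerate}
\item If $\|N(W_j)\|_2\le\kappa\sqrt j$ for all $j$, then $\E\max_{j\le k}N(W_j)^2\le C\kappa^2\E k$.
\item If $\|N(W_j)\|_6\le\kappa\sqrt j$ for all $j$, and $k\ge1$, then $\E[N(W_k)^4/k^2]\le C\kappa^4\E k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, take $\kappa=1$. The process $N(W_j)$ is a nonnegative submartingale.

For part 1, we may assume by monotone convergence that $k$ is bounded. Put $W^*=\max_{j\le k}N(W_j)$ and $X^*=\max_{j\le k}N(X_j)$. Wald's identity gives $\E(X^*)^2\le\E k$. Let $\rho$ be the first $j$ with $N(W_j)>\lambda$. On the event $\{W^*>3\lambda,\ X^*\le\lambda,\ k\le\lambda^2/18\}$, we have $\rho\le k$ and $\max_{j\le\lambda^2/18}N(W_{\rho+j}-W_\rho)>\lambda$. The strong Markov property and Doob's inequality give
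\[
\bP(W^*>3\lambda)\le\tfrac1{18}\bP(W^*>\lambda)+\bP(X^*>\lambda)+\bP(18k>\lambda^2).
\]
Integrating against $2\lambda\,d\lambda$ yields $\frac1{18}\E(W^*)^2\le19\,\E k$.

For part 2, put $G_i=2^{-i}\max_{j<2^{i+1}}N(W_j)^2$. Doob's inequality gives $\E G_i^3\le C$. If $2^i\le k<2^{i+1}$, then $N(W_k)^4/k^2\le G_i^2\le2^i+2^{-i/2}G_i^3$. The expectation is therefore at most $\E k+C\sum_i2^{-i/2}$.
\end{proof}

The second is a form of the weighted Pinsker inequality of \cite{BV}.

\begin{lemma}\label{lem:pin}
For probability vectors $\nu,\mu$ on a finite set and any function $\phi$,
\[
|\nu(\phi)-\mu(\phi)|\le2\sqrt{(1+\Lambda)\KL(\nu\|\mu)},\qquad\Lambda=\log\mu(e^{\phi^2}).
\]
\end{lemma}
\begin{proof}
Write $\KL=\KL(\nu\|\mu)$ and $h^2=\sum(\sqrt\nu-\sqrt\mu)^2\le\min\{2,\KL\}$. The variational formula for relative entropy gives $\nu(\phi^2)\le\KL+\Lambda$ and $\mu(\phi^2)\le\Lambda$. By Cauchy--Schwarz, the square of the left side is at most $2h^2(\KL+2\Lambda)\le4(1+\Lambda)\KL$.
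\end{proof}

The third is Theorem 2.14.1 of \cite{vdVW}, specialized to polynomial entropy. For $n$ i.i.d.\ observations, let $\bG_n\psi$ be $n^{-1/2}$ times the centered sum of $\psi$, and let $\|\cdot\|_{(n)}$ be the empirical $L^2$ norm.

\begin{lemma}\label{lem:max}
Let $\Psi$ be a pointwise measurable class with envelope $G$. Suppose that for every finitely supported $Q$ and $r\in(0,1]$, it can be covered by $\exp(C_1Vr^{-p})$ balls of radius $r\|G\|_Q$ in $L^2(Q)$, where $V\ge1$ and $0\le p<2$. Put $r_n=\sup_\Psi\|\psi\|_{(n)}$. For $q\ge2$, with $C$ and $C'$ depending only on $p,q,C_1$,
\[
\Big\|\sup_\Psi|\bG_n\psi|\Big\|_q\le C\sqrt V\,\Big\|r_n^{1-p/2}\|G\|_{(n)}^{p/2}\Big\|_q\le C'\sqrt V\,\|G\|_q .
\]
\end{lemma}

For a fixed function $w$, this lemma applies to the classes $\{w(\omega)f(Y)\}$, $\{w(\omega)(f-f')(Y)\}$ and $\{w(\omega)(f-f')^2(Y)\}$ with $f,f'\in\cF$, and to their subclasses. The envelope may be $4|w|$ or any larger function. To see this, apply Assumption \ref{ass:dec} to the measure reweighted by $w^2$.

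\subsection{Square summability: proof of Proposition \ref{prop:learn}}\label{app:learn}

In this subsection $C$ depends only on $\kappa$. Number all steps consecutively by $s=1,\dots,K$, where $K=\sum_lk_l\le J^4$. Let $\xi^s$ and $u^s$ be the state and decision after step $s$, and let $Z^s$ be the noise of that step. The initial state is $\xi^0$. Stage $l$ ends at step $e_l$, with $e_0=0$. We use the potential
\[
\Phi(\xi)=B_\xi(u^*)\ge0,\qquad \Phi^s=\Phi(\xi^s).
\]

\emph{Step 1: a crude bound.} If $\xi=a\theta+E$, the definition of $B_\xi$ gives
\[
a\gamma(u_\xi)+\Phi(\xi)=E(u_\xi)-E(u^*)+R(u^*)-R(u_\xi)\le V+\osc E .
\]
Applied to $\xi^0$, this and (N1) give
\begin{equation}\label{eq:init}
\|x_0\|_2\le C\sqrt V,\qquad\E\Phi^0\le CV .
\end{equation}
At the end of stage $l$ we have $a\ge\eta k_l\sqrt{n_l}$. A sum of $j$ noises from one stage is $\sqrt j$ times the noise of a larger batch. By Doob's inequality and (N1), each stage therefore contributes at most $2\kappa\eta\sqrt{J^3V}$ to $\|\osc E\|_2$. Hence
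\begin{equation}\label{eq:crude}
\|k_lx_l\|_2\le CV/\eta+CJ\sqrt{J^3V}\le CJ^{5/2}\sqrt V .
\end{equation}
This proves part 1. From now on assume (N2) as well.

\emph{Step 2: two deterministic inequalities.} Let $\xi'=\xi+\zeta$, $u=u_\xi$, $u'=u_{\xi'}$ and $b=B_\xi(u')$. Expanding the definitions shows that, for every $v$,
\begin{equation}\label{eq:three}
B_\xi(v)-B_{\xi'}(v)-b=\zeta(v)-\zeta(u').
\end{equation}
Suppose $\zeta=a\theta+\eta W$ with $a\ge0$. Then
\[
\eta\{W(u')-W(u)\}\le\eta N_\xi(W)(\sqrt b+\eta)\le b/2+\eta^2\{1+N_\xi(W)^2\}.
\]
Taking $v=u^*$ and then $v=u$ in \eqref{eq:three}, we obtain
\begin{align}
a\gamma(u')+b/2&\le\Phi(\xi)-\Phi(\xi')+\eta\{W(u)-W(u^*)\}+\eta^2\{1+N_\xi(W)^2\},\label{eq:desc}\\
a\{\gamma(u')-\gamma(u)\}&\le\eta^2\{1+N_\xi(W)^2\}.\label{eq:incr}
\end{align}

\emph{Step 3: the number of steps.} For a step $s$ in stage $l$, put $x^s=\sqrt{n_l}\,\gamma(u^s)$. Apply \eqref{eq:desc} to this single step and condition on the past. The linear noise term has mean zero, so
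\begin{equation}\label{eq:super}
\E[\Phi^s+\eta x^s\mid\text{past}]\le\Phi^{s-1}+2\kappa^2\eta^2 .
\end{equation}
Summing gives $\E\sum_{s\le K}x^s/\eta\le\E\Phi^0/\eta^2+2\kappa^2\E K$.

Call step $s$ \emph{noisy} if $N_{\xi^{s-1}}(Z^s)>A$. Given the past, this has probability at most $\kappa^2/A^2\le1/144$. If a step in stage $l$ raises an alarm and is not noisy, then $S_{\xi^{s-1}}(\sqrt{n_l}\theta)>A$. This implies $\sqrt{n_l}\gamma(u^{s-1})>A\eta$. So either the step is the first of its stage, or $x^{s-1}>A\eta$.

The length of a stage is at most one plus twice its number of alarms. Therefore
\[
\E K\le3J+\frac{\E K}{72}+\frac2A\Big(\frac{\E\Phi^0}{\eta^2}+2\kappa^2\E K\Big).
\]
Since $4\kappa^2/A=1/3$ and $\E\Phi^0/\eta^2\le CJ$, we conclude that $\E K\le CJ$.

\emph{Step 4: the distance travelled.} For a stopping time $\sigma\le K$, put $\chi(\sigma)=\E[\Phi^\sigma-2\kappa^2\eta^2\sigma]$. By \eqref{eq:super} and optional stopping, $\chi(\sigma)\ge\chi(\sigma')$ whenever $\sigma\le\sigma'$. Step 3 and \eqref{eq:init} give
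\begin{equation}\label{eq:budget}
\chi(0)-\chi(K)\le CV,\qquad\E\Phi^\sigma\le CV .
\end{equation}
Let $\sigma$ be a stopping time with $e_{l-1}\le\sigma\le e_l$, and let $l'\in\{l,l+1\}$ with $l'\le J$. Apply \eqref{eq:desc} between the times $\sigma$ and $e_{l'}$. The noise $W$ is the sum of at most two stopped sums, one from each stage. The state $\xi^\sigma$ is known when either sum begins. Hence the linear noise term has mean zero, and Lemma \ref{lem:stop}(1) applies conditionally to each sum. We get
\begin{equation}\label{eq:travel}
\E B_{\xi^\sigma}(u_{l'})\le2\{\chi(e_{l-1})-\chi(e_{l'})\}+C\eta^2\E[e_{l'}-e_{l-1}] .
\end{equation}
For either choice of $l'$, the right sides sum over $l$ to at most $CV$, by \eqref{eq:budget} and Step 3.

On $\{\sigma<e_l\}$, let $k=e_l-\sigma$ and let $W$ now be the sum of the noises of these $k$ steps. Inequality \eqref{eq:incr} gives
\begin{equation}\label{eq:ups}
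x_l\le\sqrt{n_l}\,\gamma(u^\sigma)+\Upsilon_l(\sigma),\qquad\Upsilon_l(\sigma)=\eta\{1+N_{\xi^\sigma}(W)^2\}/k .
\end{equation}
Set $\Upsilon_l(\sigma)=0$ if $\sigma=e_l$. By Lemma \ref{lem:stop}(2), $\E\Upsilon_l(\sigma)^2\le C\eta^2\E k_l$. These bounds also sum over $l$ to at most $CV$.

\emph{Step 5: the errors.} Let $\sigma_l$ be the first $s$ with $e_{l-1}\le s<e_l$ and $S_{\xi^s}(\sqrt{n_l}\theta)\le3A$. Put $\sigma_l=e_l$ if there is none. This is a stopping time, although the algorithm cannot observe it. At least one of three cases occurs.

(i) \emph{$\sigma_l<e_l$.} Define $u_{J+1}=u^*$ and $x_{J+1}=0$, and let $b_l=B_{\xi^{\sigma_l}}(u_{l+1})$. The slope bound at time $\sigma_l$, applied to $v=u_{l+1}$, gives
\[
\sqrt{n_l}\,\gamma(u^{\sigma_l})\le\tfrac12x_{l+1}+3A(\sqrt{b_l}+\eta).
\]
By \eqref{eq:ups}, $x_l$ exceeds this bound by at most $\Upsilon_l(\sigma_l)$. Moreover $\sum_l\E b_l\le CV$. This follows from \eqref{eq:travel} for $l<J$ and from \eqref{eq:budget} for $l=J$.

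(ii) \emph{$k_l=J^3$.} By \eqref{eq:crude}, $\|x_l\mathbf 1\{k_l=J^3\}\|_2\le C\eta$.

(iii) \emph{$\sigma_l=e_l$ and $k_l<J^3$.} Every step of the stage then starts at a true slope above $3A$, so every step without an alarm is noisy. At the end of the stage, noisy steps thus outnumber the others. Let $w$ be the running difference between these two counts within the stage. The process $64^w$ is a supermartingale, because $64/144+1/64<1$. So this case has probability at most $1/64$ given the past at time $e_{l-1}$. In this case we use \eqref{eq:ups} with $\sigma=e_{l-1}$, which reads $x_l\le2x_{l-1}+\Upsilon_l(e_{l-1})$.

Combining the three cases gives
\[
\|x_l\|_2\le\tfrac14\|x_{l-1}\|_2+\tfrac12\|x_{l+1}\|_2+\beta_l\quad(1\le l\le J),\qquad\sum_l\beta_l^2\le CV .
\]
The quantity $\Sigma=(\sum_{l=1}^J\|x_l\|_2^2)^{1/2}$ is finite by Step 1. Minkowski's inequality gives $\Sigma\le\frac34\Sigma+\frac14\|x_0\|_2+C\sqrt V$. With \eqref{eq:init}, this proves $\sum_{l=0}^J\E x_l^2\le CV$.

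\emph{Step 6: the level differences.} The noise $Z$ of the evaluation batch is independent of the learner, and
\[
\sqrt{n_l}\,|\Delta_{j_0+l}|\le2x_{l-1}+x_l+N_{\xi^{e_{l-1}}}(Z)\Big(\sqrt{B_{\xi^{e_{l-1}}}(u_l)}+\eta\Big).
\]
Square, condition on the learner, and use (N2). Step 5 and \eqref{eq:travel}, with $\sigma=e_{l-1}$ and $l'=l$, bound the sum over $l$ by $CV$. \qed

\subsection{The noise conditions: proof of Proposition \ref{prop:noise}}\label{app:noise}

For every decision $u$, $|Z_n(u)|\le\sup_{f\in\cF}|\bG_n(\omega f)|$. So (N1) follows from Lemma \ref{lem:max}. We prove (N2), first in case (a).

\emph{The pilot.} Call the pilot good if two conditions hold. Its average of $\omega^2$ is at most $50$, and its average of $\omega^2(f-f')^2(Y)$ is within $\delta^2$ of the mean for all $f,f'\in\cF$. By Lemma \ref{lem:max} and Chebyshev's inequality, a pilot is bad with probability at most $CV/(n_0\delta^4)\le CJ^{-16}$. Fix a good pilot. Then
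\begin{equation}\label{eq:geom}
\E[\omega^2(f-f')^2(Y)]\le50\|f-f'\|_Q^2+\delta^2 .
\end{equation}
Fix also a state $\xi$ and $n\ge n_0$, and note that
\begin{equation}\label{eq:nlarge}
\sqrt{V/n}\le\delta^2J^{-8}.
\end{equation}

\emph{A lower bound on $B_\xi$.} Let $\mu$ and $\nu$ be the probability vectors of $u_\xi$ and $v$. We claim that
\begin{equation}\label{eq:BKL}
B_\xi(v)\ge\sum_ic_i\KL(\nu^i\|\mu^i).
\end{equation}
Let $G(\nu)$ be the maximum of $\xi-R$ over decisions with vector $\nu$. Then $G+R$ is concave, $\mu$ maximizes $G$, and $B_\xi(v)\ge G(\mu)-G(\nu)$. For $\nu_\lambda=(1-\lambda)\mu+\lambda\nu$, the identity for the entropy of a mixture gives
\[
G(\mu)\ge G(\nu_\lambda)\ge(1-\lambda)G(\mu)+\lambda G(\nu)+\lambda\sum_ic_i\KL(\nu^i\|\nu_\lambda^i).
\]
Rearrange, divide by $\lambda$, and let $\lambda\downarrow0$ to obtain \eqref{eq:BKL}.

\emph{Splitting the noise.} Put $\omega'=\omega\mathbf 1\{|\omega|\le J^2\}$. For $a\in\cN_i$, let $\phi_a$ be $a$ minus its parent, with $\phi_a=a$ if $i=0$. Let $\zeta_i(a)=\bG_n(\omega'\phi_a)$. By \eqref{eq:geom}, its variance is at most $s_i^2$, where $s_i=15\cdot2^{-i}$. Put
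\[
z_i=s_i^2\sqrt n/(2J^2),\qquad \tilde\zeta_i=\zeta_i\mathbf 1\{|\zeta_i|\le z_i\}.
\]
Then, uniformly in $v\in\cU$,
\[
\Big|Z_n(v)-\sum_i\nu^i(\tilde\zeta_i)\Big|\le E_1+E_2+E_3,
\]
where
\[
E_1=\sup_f|\bG_n((\omega-\omega')f)|,\quad
E_2=\sup_{\|f-f'\|_Q\le\delta}|\bG_n(\omega'(f-f'))|,\quad
E_3=\sum_i\max_a\frac{\zeta_i(a)^2}{z_i}.
\]
We bound these by Lemma \ref{lem:max}.
\begin{itemize}
\item The eighth moment of $\omega$ gives $\|\omega-\omega'\|_6\le CJ^{-2/3}$. Hence $\|E_1\|_6\le C\sqrt VJ^{-2/3}$.
\item For $E_2$, use the constant envelope $4J^2$. The lemma applied to the squared functions, with \eqref{eq:geom} and \eqref{eq:nlarge}, gives $\|r_n^2\|_3\le C\delta^2+CJ^4\sqrt{V/n}\le C\delta^2$. Hence $\|E_2\|_6\le C\sqrt VJ^2\delta^{1-p/2}\le C\sqrt V/J$.
\item We have $\|\max_a\zeta_i(a)^2\|_6\le CVJ^4$ and $\sum_i1/z_i\le CJ^2\delta^{-2}/\sqrt n$. By \eqref{eq:nlarge}, $\|E_3\|_6\le C\sqrt V/J^2$.
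\end{itemize}
Thus $\|E_1+E_2+E_3\|_6\le C\eta$.

\emph{The main term.} The centered summands of $\zeta_i(a)$ are bounded by $4J^2$. Bernstein's inequality and the choice of $z_i$ give
\[
\bP(|\tilde\zeta_i(a)|>z)\le2e^{-z^2/(4s_i^2)}\qquad\text{for all }z>0 .
\]
Consequently $\Lambda_i=\log\mu^i(\exp\{\tilde\zeta_i^2/(16s_i^2)\})$ satisfies $\E e^{\Lambda_i}\le2$. Here we use that $\mu$ is fixed. Lemma \ref{lem:pin} and \eqref{eq:BKL} give, simultaneously for all $v$,
\[
|\nu^i(\tilde\zeta_i)-\mu^i(\tilde\zeta_i)|\le8s_ic_i^{-1/2}\sqrt{1+\Lambda_i}\,\sqrt{B_\xi(v)} .
\]
Therefore
\[
N_\xi(Z_n)\le8\sum_is_ic_i^{-1/2}\sqrt{1+\Lambda_i}+2(E_1+E_2+E_3)/\eta .
\]
Since $s_ic_i^{-1/2}\le C2^{-i(1-p/2)/2}$ is summable, (N2) follows.

In case (b), the concave term in $H$ is deterministic and does not enter $Z_n$. It preserves the concavity needed for \eqref{eq:BKL}. The same argument applies with the single level $\cN_0=\cF$, with $c_0=1$ and $E_2=0$. \qed

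\subsection{The lower bound: proof of Theorem \ref{thm:lower}}\label{app:lower}

All constants in this subsection are absolute. We first treat algorithms that draw independent samples from each $\pi_x$. Put
\[
\ell=\log(2d),\qquad J=\lfloor\log_2(1/\eps)\rfloor-6,\qquad h_j=2^{-j}\quad(1\le j\le J).
\]
Then $J\ge c\log(1/\eps)$. Under the \emph{null}, the coordinates of $Y$ are independent fair signs, and $\cT=0$. Under an \emph{alternative at scale $h$}, one uniformly chosen coordinate has mean $\pm h$ instead, with a uniformly chosen sign, and $\cT=h$. Write $\E_\circ$ and $\bP_\circ$ for the null. The likelihood ratio of this mixture after $n$ samples is the null martingale
\[
L_h(n)=\frac1{2d}\sum_{i=1}^d\sum_{s=\pm1}\prod_{k=1}^n(1+shY_{k,i}).
\]

\begin{lemma}\label{lem:scales}
For every randomized stopping time $T$ with $\E_\circ T<\infty$,
\[
\sum_{j=1}^J\frac1{h_j^2}\,\E_\circ\frac{(L_{h_j}(T)-1)^2}{1+L_{h_j}(T)}\le\frac{C\,\E_\circ T}{\ell}.
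\]
\end{lemma}
\begin{proof}
Let $W_n=Y_1+\dots+Y_n$ and $W_n^*=\max_{k\le n}\max_i|W_{k,i}|$. Define the increasing process $G_n\ge0$ by $G_n^2=(W_n^*/\ell)^2+n/\ell$. Hoeffding's inequality gives $\E_\circ\max_iW_{n,i}^2\le C\ell n$. By Lemma \ref{lem:stop}(1),
\begin{equation}\label{eq:G}
\E_\circ G_T^2\le C\,\E_\circ T/\ell .
\end{equation}
Fix $h\le1/2$. Let $\rho$ be the first $n$ with $hG_n\ge1/8$, and put $\beta=\tanh^{-1}h\le2h$. On $\{n<\rho\}$ we have $hW_n^*\le\ell/8$, so the conditional variance of $L_h(n+1)-L_h(n)$ is
\[
\frac{h^2(1-h^2)^n}{d^2}\sum_i\sinh^2(\beta W_{n,i})\le\frac{4h^4(W_n^*)^2e^{4hW_n^*}}{d}\le\frac{Ch^4(W_n^*)^2}{\sqrt d}.
\]
It vanishes at $n=0$. Let $r=\min\{G_T,1/(8h)\}$. There are at most $\ell r^2$ indices with $1\le n<T\wedge\rho$, and each has $W_n^*\le\ell r$. Since $\ell^3/\sqrt d$ is bounded,
\[
\E_\circ(L_h(T\wedge\rho)-1)^2\le C\,\E_\circ\min\{1,h^4G_T^4\}.
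\]
On $\{\rho\le T\}$, use $(L-1)^2/(1+L)\le1+L$, optional stopping, and then $1+L\le3+(L-1)^2$ at time $\rho$. This gives
\[
\E_\circ\frac{(L_h(T)-1)^2}{1+L_h(T)}\le\E_\circ(L_h(T\wedge\rho)-1)^2+3\bP_\circ(\rho\le T)\le C\,\E_\circ\min\{1,h^4G_T^4\}.
\]
Finally, $\sum_jh_j^{-2}\min\{1,h_j^4G^4\}\le CG^2$ for every $G\ge0$. Now apply \eqref{eq:G}.
\end{proof}

\emph{Two priors.} For $a\in\{0,32\eps\}$, the prior $\mu_a$ chooses an alternative at scale $h_j$ with probability $(1+a/h_j)/(2J)$, and otherwise chooses the null. This is a probability law because $a/h_J\le1/2$. Let $X$ be uniform on $\lceil\eps^{-2}\rceil$ points, and draw the distributions $\pi_x$ independently from $\mu_a$.

The two prior means of $\cT$ differ by $16\eps$. Under either prior, $U$ is within $\eps$ of that mean in $L^2$, so the algorithm's output is within $2\eps$ of it. Thresholding at the midpoint identifies the prior with error probability at most $1/16$ under each. Let $P_a$ be the law of the algorithm's transcript, and fix $a=32\eps$ from now on. Pinsker's inequality gives
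\begin{equation}\label{eq:KLlow}
\KL(P_0\|P_a)\ge1 .
\end{equation}

Let $T_x$ be the number of samples drawn from $\pi_x$. We may assume that its mean under $P_0$ is finite. The likelihood ratio $dP_a/dP_0$ is $\prod_x(1+as_x)$, where
\[
s_x=\frac{\sum_j(L_{h_j}-1)/h_j}{\sum_j(1+L_{h_j})}
\]
is evaluated on these $T_x$ samples. We have $|s_x|\le1/h_J$.

The sample sequences at the other points are independent of the sequence at $x$. So $T_x$ is a randomized stopping time for the latter. Under $P_0$, $s_x$ is a stopped bounded martingale started at zero, and hence has mean zero. The density of the $\mu_0$-mixture with respect to the null is $(2J)^{-1}\sum_j(1+L_{h_j})$. Let $\E_\circ$ now denote expectation under $P_0$ given that $\pi_x$ is the null. Cauchy--Schwarz and Lemma \ref{lem:scales} give
\[
\E_{P_0}s_x^2\le\frac1{2J}\sum_j\frac1{h_j^2}\,\E_\circ\frac{(L_{h_j}-1)^2}{1+L_{h_j}}\le\frac{C\,\E_\circ T_x}{J\ell}\le\frac{2C\,\E_{P_0}T_x}{J\ell}.
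\]
The last step holds because $\mu_0$ gives the null probability $1/2$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
\[
\KL(P_0\|P_a)\le\frac{Ca^2}{J\ell}\,\E_{P_0}\sum_xT_x .
\]
By \eqref{eq:KLlow}, some problem in the support of the prior requires at least $cJ\ell/\eps^2$ samples in expectation.

\emph{The factor $t$.} Put $q=\min\{1,4/t\}$. For each $x$, start the chain at a fixed point and use the kernel $(1-q)\delta_y+q\pi_x$. Couple two copies by refreshing them at the same times to the same points. The meeting time is at most a geometric variable with parameter $q$, so $\E\tau^8\le8!/q^8$. This is at most $t^8$ when $t\ge4$. When $t<4$ we have $\tau\le1$. Thus Assumption \ref{ass:cpl} holds.

A call to the kernel or the coupled kernel can be simulated by requesting a sample from $\pi_x$ with probability $q$. A black-box algorithm with expected cost $K$ therefore yields an algorithm with the same error that uses at most $qK$ samples in expectation. It follows that $K\ge ctJ\ell/\eps^2$. \qed

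\subsection{Other technical proofs}\label{app:other}

\begin{proof}[Proof of Corollary \ref{cor:unb}]
For $j>L$, let $v_j$ maximize a batch of size $m_j$, and define $\Delta_j$ as before. The proof of Theorem \ref{thm:upper} gives $\|\gamma(v_j)\|_2+\|\Delta_j\|_2\le C2^{-j}$, so \eqref{eq:tel} holds.

Add to each $W$ a correction that equals $2^{j+L}\Delta_j$ with probability $2^{-j-L}$ for each $j>L$, and is zero otherwise. The corrected estimator is unbiased. The second moment of the correction is at most $C\sum_{j>L}2^{L-j}\le C$. Averaging $\lceil C\eps^{-2}\rceil$ repetitions therefore gives variance at most $\eps^2$.

A given repetition needs a correction with probability $4^{-L}\le4^{-C_0}\eps^4$. For $C_0$ large enough, a union bound shows that none does with probability at least $1-\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vc}]
On a countable set, the pointwise closure of the policy class is compact and metrizable. It has the same VC dimension and, by dominated convergence, the same optimal values. A class of VC dimension $v\ge1$ has $L^2(Q)$ nets of size at most $(C/r)^{Cv}$, uniformly in $Q$ \cite[Theorem 2.6.4]{vdVW}. So Assumption \ref{ass:dec}(a) holds with $p=1$ and $V=Cv$, and Corollary \ref{cor:nested} gives the upper bound.

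For the lower bound, concentrate the covariate at a point where two policies disagree. The utilities become $\pm b$, which is the case $d=1$ of Theorem \ref{thm:lower}.

Finally, suppose the VC dimension is infinite. Let $X$ be constant, let the kernel draw independently from $\pi$, and let $z$ be uniform on a shattered set of size $n$. If $b$ is an independent fair sign, then $U=0$. If $b$ is a function of $z$, chosen uniformly at random once, then $U=1$. The two experiments have the same law until a value of $z$ repeats. Within $k$ samples, this happens with probability at most $k^2/n$. Letting $n\to\infty$ and using Markov's inequality shows that no algorithm with bounded expected cost has error at most $\eps$ in both.
\end{proof}

\end{document}
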